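# A SHORT CONVERGENCE PROOF FOR BOUND CONSTRAINED PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two global convergence theorems of Lewis and Torczon for bound constrained pattern search, under their original hypotheses. If the initial feasible level set is compact and the objective is continuously differentiable near it, then some limit point of the iterates is stationary. If, in addition, the patterns are bounded, the step length parameter tends to zero, and each new iterate is at least as good as every feasible point of the core pattern, then all limit points are stationary. The first theorem follows from a mean value estimate in one coordinate and a common denominator argument. The second follows from the same estimate by a one-step induction, without using the first.

**Key words.** pattern search, direct search, bound constraints, simple decrease, global convergence

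**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction

This paper simplifies the convergence theory of Lewis and Torczon [11] for pattern search methods applied to the problem

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & \ell\le x\le u.\end{array} \tag{1.1}
$$

Here $f:\mathbf R^n\to\mathbf R$, $\ell<u$, and any of the bounds may be infinite. Suppose that the initial feasible level set is compact and that $f$ is continuously differentiable near it. The main theorem of [11] says that a projected gradient measure of stationarity tends to zero along a subsequence of the iterates. Its companion says that the measure tends to zero along the whole sequence, under three further conditions on the algorithm. We prove both, as Theorems 4.2 and 4.3, keeping the numbers they have in [11]. The proofs invoke no result beyond elementary calculus.

The original analysis passes through eight intermediate results, three of them imported from Torczon's unconstrained theory [16]. The simplest later treatment of Theorem 4.2 known to us is that of Audet and Dennis [3], who examine a limit of unsuccessful iterates with vanishing step lengths. Kolda, Lewis, and Torczon [7, 8] instead bound a measure of stationarity in terms of the step length at unsuccessful iterations. Our proof of Theorem 4.2 takes its outline from Audet and Dennis and the idea of a lattice from Torczon. Its gain is that most of their intermediate steps are removed, as we detail in section 6.

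For Theorem 4.3 we change the argument itself. The proof in [11, 16] starts from the subsequential result, interlaces two subsequences, and sums the decrease between them. This device is familiar from trust-region theory and remains in use (e.g., [12]). A shorter route is known when every successful iteration enlarges the step length [5, 9], but that assumption excludes methods covered by [11], such as classical coordinate search. We show instead that, near a nonstationary limit point $z$, a weighted sum of $f(x)$ and $\|x-z\|$ cannot increase. The iterates are then confined to a region in which the step length cannot decrease.

The ingredients of this argument have precedents. Working in a neighborhood of one nonstationary point is the method of Polak [14]; see [10, Lemma 7] for a recent instance. Lucidi and Sciandrone [13] exploit the feasibility of coordinate directions near a limit point, in a method that enforces sufficient decrease. Adding a multiple of a distance to the objective is the idea behind the theorems of Ekeland [6] and Caristi [4]. That decrease proportional to step length confines the iterates is also classical; compare [1, 15]. We have not seen these ideas combined to prove Theorem 4.3 as we do here.

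## 2. Motivation

Consider $f(x)=x_2-x_1$ on the unit square, and a search that moves to the best feasible point among $x_k\pm\Delta_ke_1$ and $x_k\pm\Delta_ke_2$ whenever that lowers $f$. The step length $\Delta_k$ is reduced only when no such move exists.

The point $z=(\frac12,0)^T$ is not stationary, because $z_1<1$ and $\partial f/\partial x_1<0$. Both inequalities are strict, so they persist near $z$, whatever happens at the other bounds. Indeed, if $\|x_k-z\|<\frac14$ and $\Delta_k<\frac14$, then the step $\Delta_ke_1$ is feasible and lowers $f$ by $\Delta_k$. Hence iterations that fail with vanishing step lengths cannot accumulate at $z$. This is the mechanism of Theorem 4.2.

Under the same conditions the iterate moves a distance $\Delta_k$ while $f$ falls by $\Delta_k$. Thus

$$
\|x_k-z\|+\bigl(f(x_k)-f(z)\bigr)
$$

does not increase. If $z$ were a limit point and $\Delta_k\to0$, both terms would be nonnegative, and their sum would be less than $\frac14$ at some late iteration. From then on the search could neither leave the neighborhood of $z$ nor reduce $\Delta_k$, which is absurd. This is the mechanism of Theorem 4.3.

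**Notation.** Norms are Euclidean, and $e_1,\dots,e_n$ is the standard basis. We write $\Omega$ for the feasible set of (1.1), $P$ for the projection onto $\Omega$, and $g=\nabla f$. The $j$th component of $g$ is $g_j$, and similarly for other vector-valued functions. Given the starting point $x_0\in\Omega$, we set

$$
\mathcal L=\{x\in\Omega \mid f(x)\le f(x_0)\}.
$$

## 3. Pattern search methods

We recall the class of methods defined in [11].

### 3.1. The pattern

Fix a nonsingular matrix $B\in\mathbf R^{n\times n}$. Iteration $k$ uses a step length parameter $\Delta_k>0$ and an integer *generating matrix* $C_k=[\,M_k\ \ {-M_k}\ \ L_k\,]$. The block $L_k$ contains a zero column. The block $M_k$ is drawn from a fixed finite set of nonsingular $n\times n$ matrices and satisfies $BM_k=\operatorname{diag}(d_k^1,\dots,d_k^n)$. The $d_k^j$ therefore take finitely many values, all nonzero, and we can fix $\kappa\ge1$ with

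$$
1/\kappa\le |d_k^j|\le\kappa\qquad\text{for all } j \text{ and } k. \tag{3.1}
$$

The $2n$ points $x_k\pm\Delta_k|d_k^j|e_j$ are the *core points* at the iterate $x_k$. Let $m_k$ be the least value of $f$ at a feasible core point, with $m_k=+\infty$ if there is none.

### 3.2. The exploratory moves

The method selects a column $c_k$ of $C_k$ such that the step $s_k=\Delta_kBc_k$ satisfies $x_k+s_k\in\Omega$ and

$$
m_k<f(x_k)\quad\Longrightarrow\quad f(x_k+s_k)<f(x_k). \tag{3.2}
$$

The selection is otherwise arbitrary. The *strong hypotheses* of [11] replace (3.2) by the more demanding condition

$$
m_k<f(x_k)\quad\Longrightarrow\quad f(x_k+s_k)\le m_k. \tag{3.3}
$$

### 3.3. The updates

Fix a rational number $\tau>1$, a negative integer power $\theta$ of $\tau$, and a finite set $\Lambda$ of nonnegative integer powers of $\tau$. Iteration $k$ is *successful* if $f(x_k+s_k)<f(x_k)$, and *unsuccessful* otherwise. Starting from $x_0\in\Omega$ and $\Delta_0>0$, the method sets

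$$
(x_{k+1},\Delta_{k+1})=
\begin{cases}
(x_k+s_k,\ \lambda_k\Delta_k)\ \text{ with }\lambda_k\in\Lambda & \text{if iteration } k \text{ is successful},\\
(x_k,\ \theta\Delta_k) & \text{otherwise.}
\end{cases}
$$

Thus $f(x_k)$ is nonincreasing, every $x_k$ lies in $\mathcal L$, and $\Delta_k/\Delta_0$ is an integer power of $\tau$. Only unsuccessful iterations reduce $\Delta_k$.

## 4. Convergence theory

From now on, $\mathcal L$ is compact and $f$ is continuously differentiable on an open set $D\supset\mathcal L$. As in [11], stationarity is measured by

$$
q(x)=P(x-g(x))-x.
$$

**PROPOSITION 4.1.** *The function $q$ is continuous on $\mathcal L$. For $z\in\mathcal L$, we have $q_j(z)\ne0$ if and only if*

$$
\bigl(z_j<u_j\ \text{ and }\ g_j(z)<0\bigr)\qquad\text{or}\qquad\bigl(z_j>\ell_j\ \text{ and }\ g_j(z)>0\bigr). \tag{4.1}
$$

*Proof.* The number $q_j(z)$ is $-g_j(z)$ truncated to the interval $[\ell_j-z_j,\,u_j-z_j]$, and this interval contains $0$. Both assertions follow. ∎

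Consequently $q(z)=0$ exactly when $g(z)^T(y-z)\ge0$ for all $y\in\Omega$, that is, when $z$ is stationary for (1.1).

**THEOREM 4.2** (Lewis and Torczon). *Suppose that $\mathcal L$ is compact and that $f$ is continuously differentiable on an open set containing $\mathcal L$. Then the iterates of any method of section 3 satisfy*

$$
\liminf_{k\to\infty}\|q(x_k)\|=0.
$$

**THEOREM 4.3** (Lewis and Torczon). *Under the assumptions of Theorem 4.2, suppose also that the columns of the matrices $C_k$ are uniformly bounded, that $\Delta_k\to0$, and that (3.3) holds at every iteration. Then*

$$
\lim_{k\to\infty}\|q(x_k)\|=0.
$$

## 5. Proof of Theorems 4.2 and 4.3

The first lemma contains all the calculus and geometry that we need.

**LEMMA 5.1.** *If $z\in\mathcal L$ and $q(z)\ne0$, then there is an $\varepsilon>0$ such that every iteration with $\|x_k-z\|<\varepsilon$ and $\Delta_k<\varepsilon$ is successful and has*

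$$
m_k\le f(x_k)-\varepsilon\Delta_k.
$$

*Proof.* Choose $j$ for which (4.1) holds. We treat the case $z_j<u_j$, $g_j(z)<0$; the other is symmetric, with $-e_j$ in place of $e_j$. By continuity, there is a $\rho>0$ such that the ball $\|y-z\|<2\rho$ lies in $D$, and throughout this ball

$$
y_j<u_j\qquad\text{and}\qquad g_j(y)<-\rho.
$$

Let $\varepsilon=\rho/\kappa$, and suppose $\|x_k-z\|<\varepsilon$ and $\Delta_k<\varepsilon$. By (3.1), $h=\Delta_k|d_k^j|$ satisfies $\Delta_k/\kappa\le h<\rho$. The segment from $x_k$ to the core point $x_k+he_j$ therefore lies in the ball. Hence this core point is feasible, and the mean value theorem gives

$$
m_k\le f(x_k+he_j)\le f(x_k)-\rho h\le f(x_k)-\varepsilon\Delta_k.
$$

By (3.2), the iteration is successful. ∎

The second lemma contains all the arithmetic.

**LEMMA 5.2.** *For every $\delta>0$, some unsuccessful iteration has $\Delta_k<\delta$.*

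*Proof.* Suppose not. Then $\Delta_k\ge\min\{\Delta_0,\theta\delta\}$ for all $k$, by induction. Put

$$
t_k=\Delta_k/\Delta_0,\qquad y_k=(\Delta_0B)^{-1}(x_k-x_0).
$$

The sequence $\{y_k\}$ is bounded and starts at $0$. It moves only at successful iterations, and then $y_{k+1}-y_k=t_kc_k$ with $c_k$ a nonzero integer vector, so that $t_k\le\|y_{k+1}-y_k\|$.

The values of $t_k$ at successful iterations are thus bounded above and bounded away from zero. Being integer powers of $\tau$, they form a finite set of rationals. If $N$ is a common denominator, then $\{Ny_k\}$ is a bounded sequence in $\mathbf Z^n$, so there are only finitely many distinct iterates.

Each success produces a new iterate, since it lowers $f$. Hence all iterations from some point on are unsuccessful. Then $\Delta_k\to0$, a contradiction. ∎

### 5.1. Proof of Theorem 4.2

By Lemma 5.2, there are unsuccessful iterations $k_1<k_2<\cdots$ with $\Delta_{k_i}\to0$. By compactness, we may assume $x_{k_i}\to z\in\mathcal L$. If $q(z)\neq0$, Lemma 5.1 would make iteration $k_i$ successful for large $i$. Hence $q(x_{k_i})\to q(z)=0$. ∎

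### 5.2. Proof of Theorem 4.3

Since $\mathcal L$ is compact and $q$ is continuous, it suffices to show that $q$ vanishes at every limit point $z$ of $\{x_k\}$. Suppose $q(z)\ne0$, and take $\varepsilon$ from Lemma 5.1. The columns of the $C_k$ are bounded, so there is a $b>0$ with $\|s_k\|\le b\Delta_k$ for all $k$. Define

$$
\phi_k=\|x_k-z\|+\frac b\varepsilon\bigl(f(x_k)-f(z)\bigr).
$$

The values $f(x_k)$ are nonincreasing and a subsequence tends to $f(z)$, so $f(x_k)\ge f(z)$ and $\|x_k-z\|\le\phi_k$ for all $k$. Moreover, $\phi_k\to0$ along a subsequence. We can therefore choose $K$ such that $\phi_K<\varepsilon$ and $\Delta_k<\varepsilon$ for all $k\ge K$.

If $k\ge K$ and $\phi_k<\varepsilon$, then Lemma 5.1 applies. Iteration $k$ is successful, and (3.3) gives $f(x_{k+1})\le f(x_k)-\varepsilon\Delta_k$. Hence

$$
\phi_{k+1}\le\phi_k+\|s_k\|-b\Delta_k\le\phi_k<\varepsilon.
$$

By induction, every iteration $k\ge K$ is successful. Thus $\Delta_k\ge\Delta_K>0$ for all $k\ge K$, contradicting $\Delta_k\to0$. ∎

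## 6. Comparison with earlier proofs

### 6.1. Convergence along a subsequence

The proof in [11] needs a step length threshold that is uniform over all iterates with $\|q(x_k)\|>\eta$. This calls for a modulus of continuity of $g$ and an angle estimate involving $q$. Both become unnecessary once one works at a single limit point, as Audet and Dennis [3] do.

The route taken in [3] has six stages:

1. bound the distance between mesh points from below;
2. bound the whole sequence $\{\Delta_k\}$ from above;
3. represent the iterates on an explicit lattice to obtain $\liminf_k\Delta_k=0$;
4. extract a convergent subsequence of unsuccessful iterates;
5. show that Clarke derivatives are nonnegative along feasible directions polled infinitely often;
6. pass from those directions to the tangent cone.

Lemma 5.2 replaces the first three stages. It bounds $\Delta_k$ from above only at successful iterations, where the bound is immediate, and it needs no formula for the lattice. The fourth stage is retained in section 5.1. Lemma 5.1 replaces the last two. Because (4.1) names one coordinate in advance, there are no recurring directions to select, no generalized derivatives, and no cones. The additional apparatus of [3] does yield results for nonsmooth objectives and general linear constraints, which we do not treat.

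Some arithmetic is to be expected in any proof, since Audet's examples [2] show that the rationality requirements of pattern search theory cannot simply be dropped.

### 6.2. Convergence along the whole sequence

An analysis of unsuccessful iterations does not by itself reach every limit point. To do so, [11] uses Theorem 4.2, a uniform decrease estimate, two thresholds for $\|q\|$, two interlaced subsequences, a telescoping sum, and the uniform continuity of $q$. Section 5.2 uses Lemma 5.1 and the inequality $\phi_{k+1}\le\phi_k$.

The shorter proof also shows which hypotheses matter. It does not use Lemma 5.2, so it needs neither the rationality of $\tau$ nor, given (3.1), the integrality of $C_k$. Furthermore, (3.3) can be relaxed. It is enough that, for a fixed $\mu\in(0,1]$,

$$
m_k<f(x_k)\quad\Longrightarrow\quad f(x_k)-f(x_k+s_k)\ge\mu\bigl(f(x_k)-m_k\bigr).
$$

The decrease in the induction step is then at least $\mu\varepsilon\Delta_k$, and one replaces $b/\varepsilon$ by $b/(\mu\varepsilon)$ in the definition of $\phi_k$.

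## 7. Conclusion

Both theorems of [11] come from one local fact: near a nonstationary point, a short core step is feasible and lowers $f$ in proportion to its length. Integrality and compactness force failures at arbitrarily small step lengths, and such failures can accumulate only at stationary points. Under the additional assumptions of Theorem 4.3, a nonstationary limit point would trap the iterates and prevent any further failure.
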